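# On the maximal 2e-monotonicity of subdifferentials in Banach spaces: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $f$ be a proper, lower semicontinuous and $e$-convex function on a Banach space. Suppose that the functions $e(x,\cdot)$, $x\in\operatorname{dom}(f)$, are convex, share a Lipschitz constant, and vanish at $x$ together with their Fréchet derivative. Alizadeh, Bianchi and Pini showed that the Clarke-Rockafellar subdifferential of $f$ then equals its $e$-subdifferential and is maximal $2e$-monotone. We give a short proof which obtains both conclusions from one cycle of three inclusions and relies only on Ekeland's principle and the Hahn-Banach theorem. It also shows that the Fréchet derivative can be replaced by the Gâteaux derivative.

**Key words:** $e$-convexity, maximal $e$-monotonicity, Clarke-Rockafellar subdifferential, Ekeland's principle

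**MSC:** 47H05 (49J52, 49J53)

## 1 Introduction and Preliminaries

Let $X$ be a real Banach space with dual $X^*$ and open unit ball $B$. An *error bifunction* is a symmetric function $e:X\times X\to[0,+\infty)$. The *$e$-monotone polar* of an operator $T:X\to 2^{X^*}$ with graph $\operatorname{gr}(T)$ is

$$T^{\tilde e}(y)=\{y^*\in X^*:\ \langle z^*-y^*,y-z\rangle\le e(z,y)\quad\forall (z,z^*)\in\operatorname{gr}(T)\}.$$

Inclusions between operators refer to their graphs. As in [2], $T$ is *$e$-monotone* if $T\subseteq T^{\tilde e}$, and *maximal $e$-monotone* if $T=T^{\tilde e}$.

Rockafellar [11] proved that the subdifferential of a proper, lower semicontinuous, convex function is maximal monotone. Alizadeh, Bianchi and Pini extended this to $e$-convex functions: under suitable assumptions on $e$, recalled in Section 3, the subdifferentials $\partial^{CR}f$ and $\partial^e f$ coincide and are maximal $2e$-monotone (Theorem 18 in [2]).

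Their proof, the only one we are aware of, has three parts. The inclusion $\partial^{CR}f\subseteq\partial^e f$ is quoted from [1]. The opposite inclusion comes from an estimate of the generalized directional derivative. Maximality is then obtained by a least slope argument of the kind introduced by Simons [14]. This last part needs a density theorem from [3] to show that the slope is finite, then Ekeland's principle, and finally the sum rules for the Clarke-Rockafellar and the convex subdifferentials.

The aim of this note is to obtain the whole theorem from the cycle

$$\partial^{CR}f\ \subseteq\ \partial^e f\ \subseteq\ (\partial^{CR}f)^{\widetilde{2e}}\ \subseteq\ \partial^{CR}f. \tag{1}$$

The first two inclusions follow directly from the definitions. For the third we penalize $f$ by a squared norm and by a convex majorant of the error, so that the error cancels. The separate proof of $\partial^e f\subseteq\partial^{CR}f$, the slope and the density theorem are no longer needed.

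The quadratic penalty is well known in the convex case (see Marques Alves and Svaiter [9], Simons [15] and Lassonde [8]). Our use of it is closest to Proposition 1 of Ivanov and Zlateva [6] and Theorem 1 of Răşcanu [10], where almost minimizers are shown to converge to the point under test. That a subdifferential contains its ordinary monotone polar, even without convexity, was proved by Jules and Lassonde [7] through a mean value inequality. What we add is the cycle (1) and the treatment of the error term, including at points outside $\operatorname{dom}(f)$.

Section 2 contains the definitions and a known optimality condition, which we reprove. Section 3 is devoted to the proof of (1).

## 2 Generalized subdifferentials and an optimality condition

From now on $f:X\to\mathbb R\cup\{+\infty\}$ is proper and lower semicontinuous, and $e$ is an error bifunction. The following notions come from [1].

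**Definition 1** *The function $f$ is* $e$-convex *if, for all $x,u\in X$ and $t\in(0,1)$,*

$$f(tx+(1-t)u)\le tf(x)+(1-t)f(u)+t(1-t)e(x,u).$$

*The* $e$-subdifferential *of $f$ at $z\in\operatorname{dom}(f)$ is*

$$\partial^e f(z)=\{z^*\in X^*:\ \langle z^*,x-z\rangle\le f(x)-f(z)+e(z,x)\quad\forall x\in X\}.$$

The Clarke-Rockafellar subdifferential at $z\in\operatorname{dom}(f)$ is

$$\partial^{CR}f(z)=\{z^*\in X^*:\ \langle z^*,v\rangle\le f^0(z;v)\quad\forall v\in X\},$$

where

$$f^0(z;v)=\lim_{\epsilon\downarrow0}\ \limsup_{u\to_f z,\ t\downarrow0}\ \inf_{w\in v+\epsilon B}\frac{f(u+tw)-f(u)}{t} \tag{2}$$

and $u\to_f z$ stands for $u\to z$, $f(u)\to f(z)$. The limit in $\epsilon$ is also a supremum over $\epsilon>0$. Both subdifferentials are empty outside $\operatorname{dom}(f)$.

We use only two results without proof.

- *Ekeland's principle* [5]. If $\phi:X\to\mathbb R\cup\{+\infty\}$ is proper, lower semicontinuous and bounded below, then for every $\epsilon>0$ there is a point $z$ which satisfies $\phi(z)\le\inf_X\phi+\epsilon$ and minimizes $\phi+\epsilon\|\cdot-z\|$.
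- *The Hahn-Banach sandwich theorem* (see Section 4.3 in [4]). If $p:X\to\mathbb R\cup\{+\infty\}$ is convex, $q:X\to\mathbb R$ is concave and continuous, $q\le p$ and $q(0)=p(0)=0$, then $q\le z^*\le p$ for some $z^*\in X^*$.

The next lemma is a standard special case of Rockafellar's sum rule [12], called the separation principle in [7]. For completeness we prove it, including the classical sublinearity of $f^0(z;\cdot)$ (see [13]).

**Lemma 2** *Let $k:X\to\mathbb R$ be convex and continuous. If $z$ minimizes $f+k$ on $X$, then there exists $z^*\in\partial^{CR}f(z)$ such that*

$$\langle z^*,x-z\rangle\ge k(z)-k(x)\qquad\forall x\in X. \tag{3}$$

**Proof.** Clearly $z\in\operatorname{dom}(f)$. It suffices to apply the sandwich theorem to $p=f^0(z;\cdot)$ and $q=k(z)-k(z+\cdot)$, so we check its assumptions. By minimality and by the convexity of $k$,

$$\frac{f(z+tw)-f(z)}{t}\ge\frac{k(z)-k(z+tw)}{t}\ge q(w)\qquad\forall w\in X,\ t\in(0,1).$$

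Since $q$ is continuous, the choice $u=z$ in (2) gives $p\ge q$. The choice $w=0$ gives $p(0)\le0$, hence $p(0)=q(0)=0$. Rescaling $t$ shows that $p$ is positively homogeneous.

For subadditivity, fix real numbers $r>p(v)$, $r'>p(v')$, $\epsilon>0$, and sequences $u_n\to_f z$, $t_n\downarrow0$. For large $n$ there is $u_n'\in u_n+t_n(v+\epsilon B)$ with $f(u_n')<f(u_n)+t_nr$. By lower semicontinuity $u_n'\to_f z$, so for large $n$ there is also $u_n''\in u_n'+t_n(v'+\epsilon B)$ with $f(u_n'')<f(u_n')+t_nr'$. Thus

$$u_n''\in u_n+t_n(v+v'+2\epsilon B),\qquad f(u_n'')<f(u_n)+t_n(r+r'),$$

and therefore $p(v+v')\le r+r'$. ■

## 3 e-convex functions and maximality

Our assumption on the error bifunction is the following:

**(A)** *There exists $\alpha>0$ such that, for every $x\in\operatorname{dom}(f)$, the function $e(x,\cdot)$ is convex and $\alpha$-Lipschitz on $X$, vanishes at $x$, and has Gâteaux derivative $0$ at $x$.*

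Theorem 18 in [2] assumes (A) with a Fréchet derivative, and requires the Lipschitz condition for all $x\in X$. It is therefore contained in Theorem 4 below.

Note that (A) implies

$$e(u,x)\le\alpha\|x-u\|\qquad\forall u\in\operatorname{dom}(f),\ x\in X. \tag{4}$$

We begin with two consequences of $e$-convexity. The first is known (Theorem 3.5 in [1]).

**Proposition 3** *If $f$ is $e$-convex and* (A) *holds, then*

*(i) $\partial^{CR}f\subseteq\partial^e f$;*

*(ii) there exists $c>0$ such that $f(x)\ge-c(1+\|x\|)$ for all $x\in X$.*

**Proof.** For $u,x\in\operatorname{dom}(f)$ and $t\in(0,1)$, $e$-convexity gives

$$\frac{f(u+t(x-u))-f(u)}{t}\le f(x)-f(u)+e(x,u). \tag{5}$$

(i) Let $z,x\in\operatorname{dom}(f)$ and $v=x-z$. When $\|u-z\|<\epsilon$, the direction $w=x-u$ is admissible in (2). Since $e(x,\cdot)$ is continuous, (5) yields

$$f^0(z;x-z)\le f(x)-f(z)+e(x,z).$$

This proves (i), because the inequality defining $\partial^e f(z)$ is trivial for $x\notin\operatorname{dom}(f)$.

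(ii) Fix $u\in\operatorname{dom}(f)$. By lower semicontinuity there is $\rho>0$ such that $f\ge f(u)-1$ on $u+\rho B$. For $x\in\operatorname{dom}(f)\setminus\{u\}$ take $t=\rho/(\rho+\|x-u\|)$. The left-hand side of (5) is then at least $-1/t$, so by (4)

$$f(x)\ge f(u)-1-(\alpha+1/\rho)\|x-u\|.$$

For the remaining points $x$ this inequality is trivial. ■

We can now prove the main result.

**Theorem 4** *Let $X$ be a real Banach space, let $f:X\to\mathbb R\cup\{+\infty\}$ be proper, lower semicontinuous and $e$-convex, and assume* (A). *Then $\partial^{CR}f=\partial^e f$, and this operator is maximal $2e$-monotone.*

**Proof.** Both assertions follow from (1). Its first inclusion is Proposition 3 (i). For the second, let $y^*\in\partial^e f(y)$ and $z^*\in\partial^{CR}f(z)\subseteq\partial^e f(z)$. Adding the two defining inequalities gives $\langle z^*-y^*,y-z\rangle\le2e(z,y)$.

For the third, let $y\in X$ and $y^*\in(\partial^{CR}f)^{\widetilde{2e}}(y)$. Set

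$$h=\begin{cases}e(y,\cdot)&\text{if } y\in\operatorname{dom}(f),\\ \alpha\|\cdot-y\|&\text{otherwise,}\end{cases}\qquad\quad k(x)=2h(x)+\|x-y\|^2-\langle y^*,x-y\rangle .$$

In both cases $k$ is convex and continuous, and $k(y)=0$. Moreover $e(\cdot,y)\le h$ on $\operatorname{dom}(f)$, by symmetry in the first case and by (4) in the second. The function $\phi=f+k$ is proper and lower semicontinuous. It is bounded below, by Proposition 3 (ii) and the quadratic term.

Given $\epsilon>0$, Ekeland's principle provides a point $z=z_\epsilon\in\operatorname{dom}(f)$ which satisfies $\phi(z)\le\inf_X\phi+\epsilon$ and minimizes $f+k+\epsilon\|\cdot-z\|$. Apply Lemma 2 to the convex function $k+\epsilon\|\cdot-z\|$, and put $x=y$ in (3). We obtain $z^*\in\partial^{CR}f(z)$ with

$$2h(z)+\|z-y\|^2-\epsilon\|z-y\|\ \le\ \langle z^*-y^*,y-z\rangle\ \le\ 2e(z,y)\ \le\ 2h(z),$$

where the middle inequality holds by the choice of $y^*$. Hence $\|z_\epsilon-y\|\le\epsilon$. Letting $\epsilon\downarrow0$, we conclude by lower semicontinuity that $y$ minimizes $\phi$.

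In particular $y\in\operatorname{dom}(f)$. Thus $h=e(y,\cdot)$, and $k$ has Gâteaux derivative $-y^*$ at $y$. Lemma 2, now applied to $k$ at $y$, gives $w^*\in\partial^{CR}f(y)$ such that

$$\langle w^*,v\rangle\ge\lim_{t\downarrow0}\frac{k(y)-k(y+tv)}{t}=\langle y^*,v\rangle\qquad\forall v\in X.$$

Therefore $y^*=w^*\in\partial^{CR}f(y)$. ■

**Remark 5** *For $y\notin\operatorname{dom}(f)$, assumption* (A) *requires neither the convexity of $e(y,\cdot)$ nor $e(y,y)=0$. This is why the second choice of $h$ is needed. It is also the only point of the proof where $\alpha$ must be the same for all $x\in\operatorname{dom}(f)$.*

The following example shows that the constant $\alpha$ in (A) cannot be allowed to depend on $x$.

**Example 6** *Let $X=\mathbb R$, and let $f(x)=1/x$ for $x>0$ and $f(x)=+\infty$ otherwise. Set*

$$e(x,y)=e(y,x)=\frac{\max\{-y,0\}}{x^2}\qquad\text{for } x>0,\ y\in\mathbb R,$$

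*and $e(x,y)=0$ for $x,y\le0$. The function $f$ is lower semicontinuous and convex, hence $e$-convex. For each $x>0$, the function $e(x,\cdot)$ is convex, $x^{-2}$-Lipschitz, and zero near $x$. For every $z>0$ we have $\partial^{CR}f(z)=\{-z^{-2}\}$ and*

$$(-z^{-2}+1)(-1-z)=\frac{(1-z^2)(1+z)}{z^2}\le\frac{2}{z^2}=2e(z,-1).$$

*Thus $-1\in(\partial^{CR}f)^{\widetilde{2e}}(-1)$, while $\partial^{CR}f(-1)=\emptyset$. Hence $\partial^{CR}f$ is not maximal $2e$-monotone.*
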